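# A Parity Law for Paired Sampling of Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimators of the Shapley value usually evaluate each sampled coalition together with its complement. Fumagalli et al. (2026a) proved that this *paired sampling* splits the regression into an odd and an even problem, of which only the first matters. The split does not say whether the error falls, because pairing also halves the number of independent draws. We prove a parity law: at equal budget, pairing lowers the mean squared error of order-$k$ regression when $k$ is odd and raises it when $k$ is even. The law holds for *every* square-integrable model with $d$ independent features, on average over the explained instance. Here we find the optimal constant for all $k$ and $d$. In particular, pairing at least halves the mean squared error of KernelSHAP, up to a term that vanishes with the budget. The law also holds for every individual game whose differences of order $k+1$ have one sign, where the optimal guaranteed change is $1/(k\ln d+O_k(1))$. Both results apply at polynomial budgets, near-linear in $d$ when $k=1$. The proofs refine the even-odd split into Jacobi levels and establish a higher-order correlation inequality for the Shapley kernel.

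## 1 Introduction

Explanations of individual predictions and valuations of training data are commonly reported as Shapley values. Both tasks are described by a *game* $f:2^{[d]}\to\mathbb R$, where $f(S)$ is the prediction or performance obtained from the players in $S$. Player $i$ receives

$$\phi_i(f)=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big[f(S\cup\{i\})-f(S)\big].$$

For a black-box game this sum must be estimated from a budget of $m$ evaluations, so the choice of coalitions matters.

### 1.1 Paired Estimators

KernelSHAP (Lundberg & Lee, 2017), LeverageSHAP (Musco & Witter, 2025) and PolySHAP (Fumagalli et al., 2026b) fit a low-order surrogate to sampled coalitions and report its Shapley values. Following Covert & Lee (2021), each sampled $S$ is usually accompanied by its complement $S^c$.

The algebra of pairing is well understood. Mayer & Wüthrich (2025) showed that paired KernelSHAP is exact on games of order two. The Even-Odd Separation theorem of Fumagalli et al. (2026a) gives the general reason: paired regression fits the odd and even components separately, and the even component has Shapley value zero. Rundel et al. (2026) carry this idea to Gaussian process surrogates. Uribarri & Matakos (2026) determine, to leading order, the cost of exactness at each interaction order.

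Less is known about the error. Among the limitations of their work, Fumagalli et al. (2026a) note the absence of a guarantee against unpaired sampling. Covert & Lee (2021) and Li et al. (2026) give criteria for improvement in terms of the correlation between $f(S)$ and $f(S^c)$. The criterion of Li et al. concerns unbiased estimators and is met whenever $f$ has constant sign. For regression estimators, however, the leading error is governed by the *residual* of the fit (Liu et al., 2026), and a constant sign of $f$ says nothing about the residual. We know of no earlier result that determines the sign of this residual correlation for a general class of models.

### 1.2 Our Work

The separation theorem says that pairing discards the even part of the residual. We prove how large the discarded part must be. In two broad classes of games it carries more than half of the residual energy at every odd order, and less than half at every even order. One half is exactly the point at which pairing pays for its lost draws.

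**Table 1.** Smallest relative change in mean squared error caused by pairing, as the budget grows. The change is a decrease for odd $k$ and an increase for even $k$. Here $H_d$ is the harmonic number and $\Gamma_k$ is defined in (3).

| Estimator | All models with independent features | All $(k+1)$-convex games |
|---|---|---|
| KernelSHAP ($k=1$) | $\frac{d+1}{2d-1}$ | between $\frac16$ and $\frac{d+1}{2d-1}$ |
| LeverageSHAP ($k=1$) | $\frac{1-1/d}{H_d-1}$ | $1/(\ln d+O(1))$ |
| PolySHAP of order $k$ | $\Gamma_k(d)$ | $1/(k\ln d+O_k(1))$ |

We make three contributions.

1. **An optimal guarantee for every model.** With independent features, we determine the exact worst-case effect of pairing at every order. No smoothness, sparsity or bound on the interaction order is assumed.
2. **A correlation inequality for the Shapley kernel.** The order-$k$ residuals of any two $(k+1)$-convex games are positively correlated, with an optimal dimension-free constant. This gives guarantees for individual games, including all submodular and supermodular games at $k=1$.
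3. **A complete ranking.** The separation theorem makes paired orders $k$ and $k+1$ equal for odd $k$. We place these equalities in a single ordering of the paired and unpaired fits of all orders. We also treat sparse odd frontiers, finite background samples and tree ensembles.

## 2 Prior Work on Paired Regression

This section fixes notation and states the results on which we build. Write $s=|S|$, $f^c(S)=f(S^c)$, $f_{\rm odd}=(f-f^c)/2$ and $f_{\rm even}=(f+f^c)/2$. Constants $C_k$ depend only on $k$ and may change between occurrences.

Let $u_T(S)=\mathbb 1[T\subseteq S]$ and $\chi_T(S)=(-1)^{|S\cap T|}$. Either family, restricted to $|T|\le k$, spans the space $\mathcal V_k$ of games of *order* at most $k$. A *frontier space* $\mathcal V$ is a span of functions $\chi_T$ that contains $\mathcal V_1$. We call $\{\emptyset,[d]\}$ the *boundary* and write $\mathcal V^0$ for the members of $\mathcal V$ that vanish there.

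The Shapley kernel defines

$$\langle f,g\rangle=\sum_{0<s<d}\omega_Sf(S)g(S),\qquad \omega_S=\frac{d}{s(d-s)\binom ds}.$$

Let $\mathbb E_p$ include each player independently with probability $p$, and put $\sigma=p(1-p)$. For games vanishing on the boundary, the Beta integral gives

$$\langle f,g\rangle=\int_0^1\mathbb E_p[fg]\,\frac{dp}{\sigma}.\tag{1}$$

The *fit* $\Pi f$ minimizes $\|f-g\|$ over the $g\in\mathcal V$ that agree with $f$ on the boundary. The *residual* is $r=f-\Pi f$, written $R_kf$ when $\mathcal V=\mathcal V_k$. Both maps are linear and commute with complementation.

**Theorem 2.1** (Regression; Charnes et al., 1988; Fumagalli et al., 2026a, Theorem 3.5). *For every frontier space, $\phi(\Pi f)=\phi(f)$.*

**Theorem 2.2** (Even-Odd Separation; Fumagalli et al., 2026a, Observation 3.1 and Theorem 3.2). *Every game satisfies $\phi(f)=\phi(f_{\rm odd})$. Consider boundary-constrained least squares over $\mathcal V$ on a sample of complementary pairs, with equal weights within each pair. Its solutions are the sums of a solution for $f_{\rm odd}$ over the odd members of $\mathcal V$ and a solution for $f_{\rm even}$ over the even members.*

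**The two estimators.** We use one of two distributions on coalitions with $0<s<d$:

- *Leverage sampling*, our default, has $q_S=1/\big((d-1)\binom ds\big)$.
- *Kernel sampling*, which we use only for $k=1$, has $q_S=\omega_S/(2H_{d-1})$.

The *independent* estimator draws $m$ coalitions from $q$ with replacement. The *paired* estimator draws $m/2$ and adds their complements. Each solves the constrained regression with weights $\omega_S/q_S$ and returns the Shapley values $\hat\phi$ of the solution. Ill-conditioned samples are redrawn before $f$ is evaluated, which at our budgets has probability $O(m^{-2})$; Appendix B gives the rule.

Let $\mathrm{MSE}=\mathbb E\|\hat\phi-\phi(f)\|_2^2$, and define

$$\langle f,g\rangle_q=\sum_{0<s<d}\frac{\omega_S^2}{q_S}\frac{s(d-s)}d f(S)g(S),\qquad
\gamma=\frac{\langle r,r^c\rangle_q}{\|r\|_q^2}=\frac{\|r_{\rm even}\|_q^2-\|r_{\rm odd}\|_q^2}{\|r_{\rm even}\|_q^2+\|r_{\rm odd}\|_q^2}.$$

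We call $\gamma$ the *gain*. For leverage sampling, $\langle f,g\rangle_q=(d-1)\langle f,g\rangle$. For kernel sampling and games vanishing on the boundary, it is a constant multiple of $\int_0^1\mathbb E_p[fg]\,dp$.

For a random game, the MSE and the numerator and denominator of $\gamma$ are each averaged over the game. We exclude the case in which $r=0$ almost surely, since both estimators are then exact.

**Lemma 2.3** (Error at a Finite Budget). *Let $\mathcal V\subseteq\mathcal V_k$ be a frontier space, let $0<\varepsilon\le\frac12$, and let $m$ be even with*

$$m\ge C_k\,d^{2k-1}\varepsilon^{-2}\ln^2(d/\varepsilon).\tag{2}$$

*For every game, $m\,\mathrm{MSE}_{\rm ind}$ and $m\,\mathrm{MSE}_{\rm pair}$ are within a factor $1\pm\varepsilon/10$ of $\|r\|_q^2$ and $2\|r_{\rm odd}\|_q^2$, respectively. Hence, for fixed games and for square-integrable random games,*

$$\left|\frac{\mathrm{MSE}_{\rm pair}}{\mathrm{MSE}_{\rm ind}}-(1-\gamma)\right|\le\varepsilon .$$

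This is a first-order expansion of the kind developed by Liu et al. (2026), and $\gamma>0$ is the residual analogue of the criterion of Li et al. (2026). We claim no novelty for it. Appendix B proves the uniform multiplicative form that we need.

## 3 Our Parity Insights

It remains to control $\gamma$, which lies in $[-1,1]$ and can take either extreme. Define the differences

$$\Delta_Af(S)=\sum_{L\subseteq A}(-1)^{|A|-|L|}f\big((S\setminus A)\cup L\big).$$

Call $f$ *$n$-convex* if $\Delta_Af\ge0$ whenever $|A|=n$. Thus $2$-convex means supermodular. The Shapley value of a supermodular game lies in its core (Shapley, 1971), meaning that $f(S)-f(\emptyset)\le\sum_{i\in S}\phi_i(f)$ for all $S$. This yields a first sign.

**Observation 3.1** (Supermodular Games). *If $f$ is supermodular, then $R_1f\le0$ pointwise, so $\gamma\ge0$ at order one.*

This argument gives no margin, and it does not extend. For $k\ge2$, the residual is orthogonal to the positive function $s(d-s)$, so a nonzero residual must change sign. The results below overcome both obstacles. Their proofs are in Appendix A.

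### 3.1 Paired Sampling

Let $X$ have independent coordinates, let $Y$ be an independent copy, and let $M$ be any model with $\mathbb E M(X)^2<\infty$. Marginal imputation at the random instance $X$ gives the *model game*

$$f(S)=\mathbb E_Y\big[M(X_S,Y_{S^c})\big].$$

For integers $t>k\ge1$, put

$$\Gamma_k(t)=\left(1+2k\sum_{n=k+1}^{t-1}\frac1n\prod_{i=k+1}^{n}\frac{t-i}{t+i-1}\right)^{-1}.\tag{3}$$

**Theorem 3.2** (Parity Law for Paired Sampling). *Let $1\le k<d$ and $\mathcal V=\mathcal V_k$, and let $\varepsilon$ and $m$ be as in Lemma 2.3. Then*

$$\frac{\mathrm{MSE}_{\rm pair}}{\mathrm{MSE}_{\rm ind}}\le1-\Gamma+\varepsilon\quad(k\text{ odd}),\qquad
\frac{\mathrm{MSE}_{\rm pair}}{\mathrm{MSE}_{\rm ind}}\ge1+\Gamma-\varepsilon\quad(k\text{ even})$$

*in each of the following cases.*

*(a) The game is a model game of order at most $D$, where $k<D\le d$; the choice $D=d$ covers every model. Then $\Gamma=\Gamma_k(D)$ under leverage sampling and $\Gamma=\frac{D+1}{2D-1}>\frac12$ under kernel sampling. Both constants are optimal.*

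*(b) Either $f$ or $-f$ is $(k+1)$-convex. Then $\Gamma=1/(k\ln d+C_k)$ under leverage sampling, which is optimal up to the additive constant $C_k$. Under kernel sampling, $\Gamma=\frac16$.*

Part (b) applies at every order to nonnegative combinations of the $u_T$ and to coverage functions. It also applies at every order to learning curves $f(S)=-(1+\sum_{i\in S}a_i)^{-\beta}$ with $a_i,\beta\ge0$.

**Corollary 3.3** (Frontier Ranking). *Under leverage sampling, let $I_k$ and $P_k$ be the limits of $m\,\mathrm{MSE}_{\rm ind}$ and $m\,\mathrm{MSE}_{\rm pair}$ at order $k$. For every model game, and for every game satisfying (b) at all orders,*

$$I_1\ge P_1=P_2\ge I_2\ge I_3\ge P_3=P_4\ge I_4\ge\cdots$$

The equalities reflect the frontier invariance of Fumagalli et al. (2026a). The comparisons between paired and independent estimators are the new content.

Neither hypothesis of Theorem 3.2 can simply be dropped. For (a), take the dependent features $X=(Z,Z,Z)$, with $Z$ a uniform sign, and $M(x)=x_1x_2x_3$. Then $f=Z(1-\chi_{[3]})/2$, so $\gamma=-1$ at order one and pairing asymptotically doubles the error. For (b), take $f=\chi_{[k+2]}+C\sum_{|T|\le k}u_T$ with $C$ large. This game is $n$-convex for all $n\le k$, yet $\gamma=(-1)^k$.

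### 3.2 Jacobi Basis

The Fourier basis exposes parity but is not orthogonal for the Shapley kernel, so it does not directly measure the two parts of the residual. We instead work along the diagonal of the multilinear extension $\tilde f$ (Owen, 1972). For $f=\sum_T\alpha_Tu_T$, define the *profiles*

$$F_A(p)=\mathbb E_p[\Delta_Af]=\partial_A\tilde f(p,\dots,p)=\sum_{T\supseteq A}\alpha_Tp^{|T|-|A|},\qquad F=F_\emptyset .$$

We write $G_A$ for the profiles of $g$. For polynomials, let $(P,Q)_j=\int_0^1PQ\,\sigma^{j-1}dp$, with norm $\|\cdot\|_j$. When $j=0$, both polynomials must vanish at $0$ and $1$.

For $j\ge1$, let $J^j_l$ be the monic orthogonal (Jacobi) polynomial of degree $l$ for this inner product. Put $J_0^0=1$ and $J_l^0(p)=l\int_0^pJ^1_{l-1}$ for $l\ge1$. Expand each $F_A$ in the basis $J_l^{|A|}$, and call $|A|+l$ the *level* of a term.

**Theorem 3.4** (Separation into Levels). *For each $n$, the terms of level $n$ are the profiles of a game $f_n$. For $n\ge2$, these games vanish on the boundary, are mutually orthogonal, and satisfy $f_n^c=(-1)^nf_n$. For every $k\ge1$,*

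$$R_kf=\sum_{n>k}f_n .$$

So the regression on all coalitions separates into univariate truncations, one for each $A$. Closed forms for the fit are due to Tsai et al. (2023), and Ding et al. (2010) construct orthogonal bases for permutation-invariant weights. The univariate form lets us compute energies and track signs.

**Lemma 3.5** (Unanimity Games). *Let $f=u_T$ with $|T|=t>k$, and put $a_n=\frac1n\prod_{i=1}^n\frac{t-i}{t+i-1}$. Then*

$$\langle R_kf,R_kf^c\rangle=(-1)^{k+1}a_k,\qquad \|R_kf\|^2=a_k/\Gamma_k(t).$$

*The function $\Gamma_k$ is decreasing, $1/\Gamma_k(t)=k\ln t+O_k(1)$, and $\Gamma_1(t)=\frac{1-1/t}{H_t-1}$. Under kernel sampling, the gain at order one is $\frac{t+1}{2t-1}$.*

For general games, measure the interactions of order $k+1$ by

$$\lambda(f)=\frac1{k!}\int_0^1\sigma^kF^{(k+1)}(p)\,dp .$$

**Theorem 3.6** (Residual Correlation). *If $f$ and $g$ are $(k+1)$-convex, then*

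$$\langle R_kf,R_kg\rangle\ge\frac{\lambda(f)\lambda(g)}k,\qquad \|R_kf\|^2\le(\ln d+C_k)\,\lambda(f)^2 .$$

*The constant $1/k$ cannot be increased uniformly in $d$.*

In one variable, inequalities of this type extend Chebyshev's integral inequality; see Lupaş (1972) for convex functions. For product measures, they follow from the interpolation method of Houdré et al. (1998), which we use for one group of terms. Chang & Chen (2025) prove related quantitative inequalities for submodular and supermodular functions on the hypercube. The Shapley kernel is not a product measure, and its remaining terms need a separate argument.

**Lemma 3.7** (Kernel Sampling). *For a submodular or supermodular game, the gain at order one under kernel sampling is at least $31/161>1/6$.*

## 4 OddSHAP and Practical Value Functions

We now vary the frontier, the estimator and the imputation. Sampling is by leverage throughout, and Lemma 2.3 converts each bound on $\gamma$ into a bound on the error ratio.

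**Sparse Odd Frontiers.** OddSHAP (Fumagalli et al., 2026a) adds selected odd Fourier terms to $\mathcal V_1$. Doing so can only increase the gain.

**Corollary 4.1** (Odd Frontiers). *Let $\mathcal V$ be spanned by $\mathcal V_1$ and any $\chi_T$ of odd sizes, chosen before the regression sample is drawn. Then the order-one leverage bounds of Theorem 3.2 hold for $\mathcal V$, with $k$ in (2) taken to be the largest order in the frontier.*

**Smaller Budgets.** Following Witter et al. (2025), one can fit the surrogate on part of the budget and correct it by Monte Carlo on the rest. For this variant, Lemma 2.3 and Theorem 3.2 already hold for $m\ge C_kd^k\varepsilon^{-2}\ln d$ (Appendix B). This is near-linear in the number of regression variables.

**Finite Backgrounds and Trees.** Call a game *gated* if, for some player $i$, it vanishes on every coalition containing $i$.

**Lemma 4.2** (Gated Games). *Every gated game satisfies $(-1)^{k+1}\langle R_kf,R_kf^c\rangle\ge0$.*

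**Corollary 4.3** (Finite Backgrounds). *In a model game, replace $\mathbb E_Y$ by an average over $b\ge1$ independent background rows shared by all coalitions. Averaging also over these rows,*

$$(-1)^{k+1}\gamma\ge\frac1{k\left(1+\frac2{b+1}\right)\ln d+C_k}.$$

**Corollary 4.4** (Tree Ensembles). *Fix the splits of an axis-aligned tree ensemble, and let its leaf values be centered, square-integrable and uncorrelated. For every explained instance and every background distribution, with arbitrary feature dependence, the marginal-imputation game satisfies $(-1)^{k+1}\gamma\ge0$ on average over the leaf values.*

## 5 Discussion

Even-odd separation identifies what paired sampling removes. The parity law shows, for two broad classes, when the removal is worth its cost and by how much. On these classes and at our budgets, pairing should be used at odd orders. At an even order it does strictly worse than independent sampling.

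**Limitations and Future Directions.** Our estimators sample with replacement, whereas common implementations sample without replacement and enumerate the extreme coalition sizes. Corollary 4.1 does not cover choosing the frontier from the regression sample itself, as OddSHAP does. Corollary 4.4 is an average over leaf values and makes no claim about a particular trained ensemble. We do not claim that the budget (2) or the constant $1/6$ is optimal. It is open whether the exact constants of Theorem 3.2(a) also hold in part (b).

## References

- Berens, H. and Xu, Y. (1991). On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*.
- Chang, F. and Chen, Y. (2025). Talagrand-type correlation inequalities for submodular and supermodular functions on the hypercube. arXiv:2510.22307.
- Charnes, A., Golany, B., Keane, M. and Rousseau, J. (1988). Extremal principle solutions of games in characteristic function form. In *Econometrics of Planning and Efficiency*.
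- Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.
- Covert, I. and Lee, S.-I. (2021). Improving KernelSHAP. *AISTATS*.
- Ding, G., Lax, R., Chen, J., Chen, P. and Marx, B. (2010). Transforms of pseudo-Boolean random variables. *Discrete Appl. Math.* 158.
- Feige, U., Mirrokni, V. and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- Fumagalli, F., Butler, L., Kang, J. S., Ramchandran, K. and Witter, R. T. (2026a). An odd estimator for Shapley values. arXiv:2602.01399.
- Fumagalli, F., Witter, R. T. and Musco, C. (2026b). PolySHAP. arXiv:2601.18608.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4.
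- Li, W., Yu, Y. and Low, B. K. H. (2026). Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
- Liu, Z., Lee, K., Zhang, Y. and Tang, W. (2026). First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
- Lundberg, S. and Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.
- Lupaş, A. (1972). An integral inequality for convex functions. *Univ. Beograd. Publ. Elektrotehn. Fak.*
- Mayer, M. and Wüthrich, M. (2025). Shapley values: Paired-sampling approximations. Preprint.
- Musco, C. and Witter, R. T. (2025). Provably accurate Shapley value estimation via leverage score sampling. *ICLR*.
- Owen, G. (1972). Multilinear extensions of games. *Management Sci.* 18.
- Rundel, D., Witter, R. T., Thies, S., Feurer, M., Fumagalli, F. and Bischl, B. (2026). ShapleyOG. arXiv:2611.07173.
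- Sagan, B. (2001). *The Symmetric Group*, 2nd ed.
- Shapley, L. S. (1971). Cores of convex games. *Int. J. Game Theory* 1.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsai, C.-P., Yeh, C.-K. and Ravikumar, P. (2023). Faith-Shap. *JMLR* 24.
- Uribarri, G. and Matakos, A. (2026). The price of exact Shapley values. arXiv:2612.00325.
- Witter, R. T., Liu, Y. and Musco, C. (2025). Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*.

## Appendix A. Delayed Proofs

Write $(x)_n=x(x+1)\cdots(x+n-1)$, and let $\mathrm B$ be the Beta function. Integrals without limits are over $[0,1]$.

**Profiles.** From the definition,

$$F_A'=\sum_{i\notin A}F_{A\cup\{i\}},\qquad \sum_{|A|=j}F_A=\frac{F^{(j)}}{j!}.\tag{4}$$

Conversely, any family of polynomials satisfying the first identity consists of the profiles of the game with $\alpha_A=F_A(0)$, by downward induction on $|A|$. The profiles of $f^c$ are $(-1)^{|A|}F_A(1-p)$.

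Taylor's formula gives $\tilde f(x)=\sum_AF_A(p)\prod_{i\in A}(x_i-p)$. These products are orthogonal under $\mathbb E_p$, so

$$\mathbb E_p[fg]=\sum_A\sigma^{|A|}F_AG_A,\qquad \langle f,g\rangle=\sum_A(F_A,G_A)_{|A|}.\tag{5}$$

The second identity follows from (1) and holds for games vanishing on the boundary.

**Jacobi polynomials.** For $j\ge1$ we have the classical identities (Szegő, 1975, Chapter IV)

$$(J_l^j)'=lJ_{l-1}^{j+1},\qquad \big(\sigma^j(J_l^j)'\big)'=-l(l+2j-1)\sigma^{j-1}J_l^j,\qquad J_l^j(1-p)=(-1)^lJ_l^j(p).\tag{6}$$

For $j=0$, the first holds by definition. If $l\ge2$, then $J_l^0$ vanishes at $0$ and $1$, and the other two follow by integrating the case $j=1$.

Integration by parts now gives $\big((J_l^j)',(J_{l'}^j)'\big)_{j+1}=l(l+2j-1)(J_l^j,J_{l'}^j)_j$. Thus the $J_l^0$ with $l\ge2$ are also orthogonal. Iterating,

$$\big\|(J^j_{l+n})^{(n)}\big\|_{j+n}^2=(l+1)_n\,(l+n+2j-1)_n\,\big\|J^j_{l+n}\big\|_j^2,\tag{7}$$

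where $l+n\ge2$ if $j=0$.

### Theorem 3.4 (Separation into Levels)

*Proof.* By (6), differentiation sends $J_l^j$ to a multiple of $J_{l-1}^{j+1}$, which has the same level. Hence the terms of level $n$ satisfy the recursion (4) and define a game $f_n$. Its profiles vanish for $|A|>n$, so $f_n\in\mathcal V_n$.

Let $n\ge2$. The profile of $f_n$ at $\emptyset$ is a multiple of $J_n^0$, so $f_n$ vanishes on the boundary. Complementation multiplies each of its profiles by $(-1)^{|A|+l}=(-1)^n$. By (5), $f_n\perp g_{n'}$ for every game $g$ and every $n'\ge2$ other than $n$.

Now $\sum_{n\le k}f_n$ lies in $\mathcal V_k$ and agrees with $f$ on the boundary. Let $g\in\mathcal V_k^0$. Then $\deg G_A\le k-|A|$, and $G_\emptyset$ is a combination of $J_2^0,\dots,J_k^0$. By (5), $g$ is orthogonal to $\sum_{n>k}f_n$. These are the normal equations of the fit. ∎

### Lemma 3.5 (Unanimity Games)

*Proof.* The profile at $A\subseteq T$ with $|A|=j$ is $p^{t-j}$, and all other profiles vanish. Fix $2\le n\le t$ and $j\le n$. The level-$n$ term of this profile has a constant $(n-j)$-th derivative. By (6), that constant is the $\mathrm{Beta}(n,n)$ mean of $(p^{t-j})^{(n-j)}$, namely

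$$\frac{(t-j)!}{(t-n)!}\cdot\frac{\mathrm B(t,n)}{\mathrm B(n,n)} .$$

Apply (7) with $l=0$ and $n-j$ derivatives, and sum over $A$:

$$\|f_n\|^2=\frac{\mathrm B(t,n)^2}{\mathrm B(n,n)}\sum_{j=0}^n\binom tj\left(\frac{(t-j)!}{(t-n)!}\right)^2\frac{(n+j-2)!}{(n-j)!\,(2n-2)!}.$$

Vandermonde's identity $\sum_{j=0}^n\binom{t-j}{t-n}\binom{n+j-2}{n-2}=\binom{t+n-1}{n}$ reduces this to

$$\|f_n\|^2=\frac{2n-1}{n(n-1)}\cdot\frac{t!\,(t-1)!}{(t-n)!\,(t+n-1)!}=a_{n-1}+a_n .$$

Since $a_t=0$, Theorem 3.4 and telescoping give

$$\langle R_kf,R_kf^c\rangle=\sum_{n=k+1}^t(-1)^n\|f_n\|^2=(-1)^{k+1}a_k,\qquad \|R_kf\|^2=a_k+2\sum_{n=k+1}^{t-1}a_n=\frac{a_k}{\Gamma_k(t)} .$$

Each factor of the product in (3) increases with $t$, as does the number of terms. So $\Gamma_k$ decreases.

By Theorem 2.1, $R_1f(S)=-|S\cap T|/t$ when $T\not\subseteq S$, and $R_1f(S)=0$ otherwise. By (1),

$$\|R_1f\|^2=\frac1t\sum_{i=1}^{t-1}\frac i{t-i}=H_t-1.$$

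Removing levels $2,\dots,k$ changes this by $O_k(1)$. Since $1/a_k=k+O_k(1/t)$, the remaining claims about $\Gamma_k$ follow.

Under $\int\mathbb E_p\,dp$, the size $|S\cap T|$ is uniform on $\{0,\dots,t\}$. The gain under kernel sampling is therefore

$$\frac{\sum_{i=1}^{t-1}i(t-i)}{\sum_{i=1}^{t-1}i^2}=\frac{t+1}{2t-1}.\qquad∎$$

### Theorem 3.6 (Residual Correlation)

Let $F_A^>$ be the part of $F_A$ of level above $k$. By Theorem 3.4,

$$\langle R_kf,R_kg\rangle=\sum_{|A|\le k}(F_A^>,G_A^>)_{|A|}+\int\sum_{|A|>k}\sigma^{|A|-1}F_AG_A\,dp.\tag{8}$$

*Proof of the lower bound.*

**Step 1: sets with $|A|>k$.** Fix $p$ and draw $S$ under $\mathbb E_p$. Obtain $S_\rho$ by resampling each player independently with probability $1-\rho$. As in (5),

$$\mathbb E[f(S)g(S_\rho)]=\sum_A(\rho\sigma)^{|A|}F_AG_A .$$

Differentiate $k+1$ times in $\rho$, and apply the same identity to $\Delta_Uf$ and $\Delta_Ug$. Taylor's formula at $\rho=0$ gives

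$$\sum_{|A|>k}\sigma^{|A|}F_AG_A=(k+1)\sigma^{k+1}\int(1-\rho)^k\sum_{|U|=k+1}\mathbb E\big[\Delta_Uf(S)\,\Delta_Ug(S_\rho)\big]\,d\rho\ \ge0.\tag{9}$$

**Step 2: sets with $|A|=j\le k$.** We use the Bernstein–Durrmeyer operators (see Berens & Xu, 1991),

$$\mathcal D_NQ(p)=\sum_{y=0}^N\binom Nyp^y(1-p)^{N-y}\,\mathbb EQ(Z_y),\qquad Z_y\sim\mathrm{Beta}(k+1+y,\ k+1+N-y).$$

They satisfy

$$(P,\mathcal D_NQ)_{k+1}=\sum_{y=0}^N\binom Ny\mathrm B(k+1+y,\,k+1+N-y)\,\mathbb EP(Z_y)\,\mathbb EQ(Z_y).$$

This expression is symmetric in $P,Q$, and it is nonnegative when $P,Q\ge0$ on $[0,1]$.

Since $\mathbb EZ_y^l=(k+1+y)_l/(N+2k+2)_l$, the operator does not raise degrees. The coefficient of $p^l$ in $\mathcal D_Np^l$ is

$$\theta_{N,l}=\frac{N(N-1)\cdots(N-l+1)}{(N+2k+2)_l}.$$

By symmetry, $\mathcal D_NJ_l^{k+1}=\theta_{N,l}J_l^{k+1}$.

Put $n=k+1-j$, and let $P^>$ keep the terms of degree at least $n$ in the basis $J^j_l$. We claim that all polynomials satisfy

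$$(P^>,Q^>)_j=\sum_{N\ge0}c_N\big(P^{(n)},\mathcal D_NQ^{(n)}\big)_{k+1},\qquad c_N=\frac{(N+k+j-1)!}{(n-1)!\,(N+2k+1)!}.\tag{10}$$

Both sides vanish if $P$ or $Q$ has degree below $n$, and both are diagonal on the polynomials $J^j_{l+n}$. Set $a=l+1$ and $b=l+k+j$. By (7), it suffices to show that $\sum_Nc_N\theta_{N,l}=1/\big((a)_n(b)_n\big)$. Substituting $N=l+i$ gives

$$\sum_Nc_N\theta_{N,l}=\frac1{(n-1)!}\sum_{i\ge0}\frac{(a+i-1)!\,(b+i-1)!}{i!\,(a+b+n+i-1)!}=\frac1{(a)_n(b)_n}.$$

The last step is Gauss's summation formula,

$$\sum_{i\ge0}\frac{(a)_i(b)_i}{i!\,(a+b+n)_i}=\frac{(a+b+n-1)!\,(n-1)!}{(a+n-1)!\,(b+n-1)!}.$$

This proves (10).

By (4), $F_A^{(n)}=n!\sum_{U\supseteq A,\,|U|=k+1}F_U\ge0$, and likewise for $g$. So every term of (10) is nonnegative for $P=F_A$ and $Q=G_A$. In (8), keep only $A=\emptyset$ and $N=0$. That term equals

$$\frac{(k-1)!}{k!\,(2k+1)!}\cdot\frac{k!\lambda(f)\cdot k!\lambda(g)}{\mathrm B(k+1,k+1)}=\frac{\lambda(f)\lambda(g)}k .$$

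For sharpness, take $f=u_{[d]}$ and $g=(-1)^{k+1}f^c$. Then $\lambda(f)=\lambda(g)=\prod_{i=0}^k\frac{d-i}{d+i}\to1$ as $d\to\infty$. By Lemma 3.5, the inner product is $a_k\to1/k$. ∎

*Proof of the upper bound.* Write $\lambda=\lambda(f)$ and

$$\Lambda=\frac1{k!}\int\min(p,1-p)^kF^{(k+1)}(p)\,dp,\qquad\text{so that}\quad\lambda\le\Lambda\le2^k\lambda .$$

Subtract from $\tilde f$ its degree-$k$ Taylor polynomial at the center of the cube. Call the resulting game $e$, with profiles $E_A$ and $E=E_\emptyset$. Then $E_A^>=F_A^>$.

**Step 3: $|e|\le\Lambda$ everywhere.** Let $x$ be the indicator vector of $S$, and set $\zeta(v)=\tilde f\big(\frac12\mathbf 1+v(x-\frac12\mathbf 1)\big)$. For $|A|=k$, the function $\partial_A\tilde f$ is coordinatewise nondecreasing on $[0,1]^d$. The points at parameters $0$ and $v$ both lie between $\frac{1-v}2\mathbf 1$ and $\frac{1+v}2\mathbf 1$. Hence, by (4),

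$$|\zeta^{(k)}(v)-\zeta^{(k)}(0)|\le\frac{k!}{2^k}\sum_{|A|=k}\Big[F_A\big(\tfrac{1+v}2\big)-F_A\big(\tfrac{1-v}2\big)\Big]=2^{-k}\int_{(1-v)/2}^{(1+v)/2}F^{(k+1)} .$$

Insert this bound in $e(S)=\frac1{(k-1)!}\int(1-v)^{k-1}\big[\zeta^{(k)}(v)-\zeta^{(k)}(0)\big]dv$. Exchanging the integrals gives $|e(S)|\le\Lambda$.

**Step 4: nonempty sets contribute $O_k(\Lambda^2)$ to (8).** For $|U|=k+1$, we have $0\le\Delta_Uf=\Delta_Ue\le2^{k+1}\Lambda$. By (9) and (4), the integral in (8) is at most $2^{k+1}\Lambda\lambda/(k+1)$.

For $1\le|A|=j\le k$, Taylor's formula gives

$$E_A(p)=\int_{1/2}^p\frac{(p-v)^{k-j}}{(k-j)!}F_A^{(k+1-j)}(v)\,dv.\tag{11}$$

The derivatives under this integral are nonnegative, and their sum over $|A|=j$ is $F^{(k+1)}/j!$. For $v\ge\frac12$,

$$\int_v^1\sigma^{j-1}(p-v)^{k-j}dp\le(1-v)^k\frac{(j-1)!\,(k-j)!}{k!},$$

and the symmetric bound holds for $v\le\frac12$. Therefore $\sum_{|A|=j}\int\sigma^{j-1}|E_A|\le\Lambda/j$. Also $|E_A|\le2^j\Lambda$ by Step 3. Truncation is an orthogonal projection, so

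$$\sum_{|A|=j}\|E_A^>\|_j^2\le\sum_{|A|=j}\|E_A\|_j^2\le2^j\Lambda^2/j.$$

**Step 5: the empty set.** Let $W(p)=E(p)-pE(1)-(1-p)E(0)$. It vanishes at both endpoints and $W^>=F^>$, so $\|F^>\|_0\le\|W\|_0$. Split $\lambda=\lambda_-+\lambda_+$ by cutting its integral at $\frac12$. We bound $W(p)$ for $p\ge\frac12$ in two ways.

First, $W$ is the profile at $\emptyset$ of the game $e(S)-\frac sd\,e([d])-(1-\frac sd)\,e(\emptyset)$. That game is bounded by $2\Lambda$ and vanishes at $[d]$. Hence $|W(p)|\le2\Lambda d(1-p)$.

Second, (11) also holds for $j=0$, and it gives

$$E(1)-E(p)=\frac1{k!}\int_{1/2}^1\eta(v)F^{(k+1)}(v)\,dv,\qquad \eta(v)=(1-v)^k-(p-v)_+^k .$$

Here $0\le\eta\le\min\{(1-v)^k,\ k(1-p)(1-v)^{k-1}\}$. Thus

$$\eta=v^k\eta+(1-v^k)\eta\le v^k(1-v)^k+k^2(1-p)(1-v)^k .$$

Since $W(p)=E(p)-E(1)+(1-p)\big(E(1)-E(0)\big)$, we obtain $|W(p)|\le\lambda_++(k^2+2)\Lambda(1-p)$.

Use the second bound on $[\frac12,1-\frac1d]$ and the first on $[1-\frac1d,1]$:

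$$\int_{1/2}^1\frac{W^2}\sigma\,dp\le\lambda_+^2\ln d+O_k(\Lambda^2).$$

Applying this to $(-1)^{k+1}f^c$ bounds the other half, with $\lambda_-$ in place of $\lambda_+$. Finally, $\lambda_-^2+\lambda_+^2\le\lambda^2$ and $\Lambda\le2^k\lambda$. ∎

### Lemma 3.7 (Kernel Sampling)

*Proof.* The gain is unchanged by negation, so take $f$ supermodular and put $g=-R_1f$. This game is submodular and nonnegative, vanishes on the boundary, and has $\phi(g)=0$. Let

$$\mu=\max_S\,[g(S)+g(S^c)],\qquad \nu_i=-G_{\{i\}}'\ge0,\qquad \nu=\sum_i\nu_i=-G'' .$$

Then $\lambda=\lambda(f)=\int\sigma\nu=2\int G$. Consequently,

$$\int\mathbb E_p[g^2]+\int\mathbb E_p[gg^c]\le\mu\lambda/2.\tag{12}$$

Applying (9) to $-g$ and $-g^c$, and using (5),

$$\mathbb E_p[gg^c]\ge G(p)G(1-p)-\sigma\sum_iG_{\{i\}}(p)\,G_{\{i\}}(1-p).$$

For the first term we use an argument of Feige et al. (2011). The function $\tilde g(x\mathbf 1_S+y\mathbf 1_{S^c})$ is concave in $x$ and in $y$ separately, so it dominates the bilinear interpolant of its four corners. This gives $G\ge\mu\sigma$. Since $(\sigma+\sigma^2)''=-12\sigma$, integration by parts yields

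$$\int G(p)G(1-p)\,dp\ge\mu\int\sigma G=\frac\mu{12}\int\sigma(1+\sigma)\nu .$$

For the second term, both $G_{\{i\}}(p)$ and $-G_{\{i\}}(1-p)$ are nonincreasing. Also $\int G_{\{i\}}=\phi_i(g)=0$. Chebyshev's integral inequality for the density $6\sigma$, followed by integration by parts, gives

$$-\int\sigma\,G_{\{i\}}(p)G_{\{i\}}(1-p)\,dp\ge-\frac16\Big(\int(6\sigma-1)G_{\{i\}}\Big)^2=-\frac16\Big(\int\sigma(2p-1)\nu_i\Big)^2 .$$

Now $\int\nu_i=g(\{i\})+g([d]\setminus\{i\})\le\mu$. By Cauchy–Schwarz, the right side is at least $-\frac\mu6\int\sigma^2(1-4\sigma)\nu_i$. Summing,

$$\int\mathbb E_p[gg^c]\ge\frac\mu{12}\int\sigma(1-\sigma+8\sigma^2)\nu\ge\frac{31}{384}\mu\lambda .$$

With (12), $\gamma\ge31/(192-31)=31/161$. ∎

### Theorem 3.2 (Parity Law) and Corollary 3.3 (Frontier Ranking)

*Proof.* By Lemma 2.3, it suffices to prove $(-1)^{k+1}\gamma\ge\Gamma$.

(a) The decomposition of Hoeffding (1948) writes $M(X)=\sum_TM_T(X_T)$, where $M_T$ has mean zero in each of its arguments. Hence $f=\sum_TM_T(X_T)u_T$, and $\mathbb E[M_TM_{T'}]=0$ for $T\ne T'$. With $v_T=\mathbb EM_T^2$, every quadratic form $\mathcal Q$ on games satisfies

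$$\mathbb E\,\mathcal Q(f)=\sum_Tv_T\,\mathcal Q(u_T).$$

So $\gamma$ is an average of the gains of the $u_T$ with $k<|T|\le D$, with weights $v_T\|R_ku_T\|_q^2$. Lemma 3.5 gives both bounds. Equality holds for $M(X)=X_1\cdots X_D$ with independent uniform signs.

(b) Assume that $f$ is $(k+1)$-convex. So is $g=(-1)^{k+1}f^c$, and $\lambda(g)=\lambda(f)$. As $R_kf\ne0$, Theorem 3.6 gives $\lambda(f)>0$ and

$$(-1)^{k+1}\gamma=\frac{\langle R_kf,R_kg\rangle}{\|R_kf\|^2}\ge\frac1{k(\ln d+C_k)} .$$

Lemma 3.5 with $T=[d]$ proves sharpness. Lemma 3.7 covers kernel sampling.

For the corollary, Lemma 2.3 and Theorem 3.4 give

$$I_k=(d-1)\sum_{n>k}\mathbb E\|f_n\|^2,\qquad P_k=2(d-1)\sum_{n>k,\ n\text{ odd}}\mathbb E\|f_n\|^2 .$$

Thus $I_k$ is nonincreasing, and $P_k=P_{k+1}$ for odd $k$. The theorem supplies the other comparisons. ∎

### Results of Section 4

*Proof of Corollary 4.1.* Apply Theorem 2.2 to the set of all coalitions. Adding odd functions to $\mathcal V_1$ leaves $r_{\rm even}$ unchanged and cannot increase $\|r_{\rm odd}\|$. So it cannot decrease $\gamma$. ∎

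*Proof of Lemma 4.2.* A game gated by $i$ satisfies $f_{\rm odd}=\chi_{\{i\}}f_{\rm even}$. Multiplication by $\chi_{\{i\}}$ preserves the norm and raises the order by at most one.

Let $k$ be odd. The fit $\Pi f_{\rm even}$ is even, so it has order at most $k-1$. Then $\chi_{\{i\}}\Pi f_{\rm even}$ is feasible in the regression for $f_{\rm odd}$, which gives $\|r_{\rm odd}\|\le\|r_{\rm even}\|$. For even $k$, exchange the roles of the two components. ∎

*Proof of Corollary 4.3.* Two imputed inputs for $S$ and $S'$ share the coordinates in $S\cap S'$ if their background rows differ. If the rows coincide, they share the coordinates outside $S\triangle S'$. Put $\delta_{T,L}(S)=\mathbb 1[S\cap T=L]$. The Hoeffding decomposition gives

$$\mathbb E[f(S)f(S')]=\sum_Tv_T\Big[\big(1-\tfrac1b\big)u_T(S)u_T(S')+\tfrac1b\sum_{L\subseteq T}\delta_{T,L}(S)\delta_{T,L}(S')\Big].$$

Only sets with $t=|T|>k$ leave a residual. We have $\delta_{T,T}=u_T$ and $\delta_{T,\emptyset}=u_T^c$. The other $\delta_{T,L}$ are gated and vanish on the boundary, so their residual norms are at most their own norms. By (1), their squared norms sum to $2H_{t-1}$.

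By Lemmas 3.5 and 4.2, the set $T$ contributes at least $v_T(1+\frac1b)a_k$ to $(-1)^{k+1}\mathbb E\langle r,r^c\rangle$. It contributes at most $v_T\big[(1+\frac1b)a_k/\Gamma_k(t)+2H_{t-1}/b\big]$ to $\mathbb E\|r\|^2$. The second bound divided by the first is

$$\frac1{\Gamma_k(t)}+\frac{2H_{t-1}}{(b+1)a_k}\le k\Big(1+\frac2{b+1}\Big)\ln d+C_k .\qquad∎$$

*Proof of Corollary 4.4.* Cross terms between leaves vanish in expectation, so consider one leaf with box $\prod_iL_i$. Let $x$ be the instance and $Y$ the background vector. If $x_i\notin L_i$ for some $i$, the leaf's game is gated and Lemma 4.2 applies. Otherwise the game is $S\mapsto\Pr\big[\{i:Y_i\notin L_i\}\subseteq S\big]$. This is a mixture of unanimity games, so it is $(k+1)$-convex and Theorem 3.6 applies. ∎

## Appendix B. Sampling and Regressing at a Finite Budget

This appendix specifies the redrawing rule and proves Lemma 2.3.

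### B.1 Sampling Rule

Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis of $\mathcal V^0$ whose first $d-1$ members span $\mathcal V_1^0$. Let $\pi$ project onto these $d-1$ coordinates.

By (1), $\|\sum_ia_iu_{\{i\}}\|=\|a\|_2$ whenever $\sum_ia_i=0$. Together with Theorem 2.1, this gives

$$\|\phi(\beta^\top\psi)\|_2=\|\pi\beta\|_2,\qquad \|\pi\psi(S)\|_2^2=\frac{s(d-s)}d.$$

For $S\sim q$, put $z=\sqrt{\omega_S/q_S}\,\psi(S)$ and $y=\sqrt{\omega_S/q_S}\,r(S)$. Then

$$\mathbb Ezz^\top=I,\qquad \mathbb Ezy=0,\qquad \mathbb E\|\pi z\|^2y^2=\|r\|_q^2=:V .$$

Given $n$ draws, let $\Sigma=\frac1n\sum_iz_iz_i^\top$ and $\xi=\frac1n\sum_iz_iy_i$. We accept the sample on the event $\mathcal A=\{\Sigma\succeq I/2\}$, a conditioning test in the style of Cohen & Migliorati (2017). The test does not involve $f$. The sampled fit is then $\Pi f+(\Sigma^{-1}\xi)^\top\psi$, and its Shapley error is $\|\pi\Sigma^{-1}\xi\|$.

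The independent estimator has $n=m$. By Theorem 2.2, the paired estimator is the same procedure with $n=m/2$, applied to $f_{\rm odd}$ and the odd members of $\mathcal V^0$. These include all of $\mathcal V_1^0$, and the residual is $r_{\rm odd}$. Its acceptance test uses this odd space.

### B.2 Proof of Lemma 2.3

Let $K=\max_S\|z\|^2\ge N$ and $\kappa=\max_S\|z\|^2/\|\pi z\|^2$. Put $\delta=\sqrt{72K\ln n/n}$, and suppose that $n\ge2$ and $\delta\le\frac12$.

The matrix Chernoff bound (Tropp, 2012) states that an average of $n'$ independent copies of $zz^\top$ is farther than $v\le1$ from $I$ with probability at most $2Ne^{-n'v^2/(3K)}$. One draw contributes at most $K/n\le\delta/2$ to $\|\Sigma-I\|$. So, conditionally on any one draw, the event $\mathcal B=\{\|\Sigma-I\|>\delta\}$ has probability at most

$$2Ne^{-(n-1)\delta^2/(12K)}\le2n^{-2}.$$

Independence gives $\mathbb E\|\pi\xi\|^2=V/n$ and $\mathbb E\|\xi\|^2\le\kappa V/n$. Also $\|\xi\|^2\le\frac\kappa n\sum_i\|\pi z_i\|^2y_i^2$, so the conditional bound gives $\mathbb E\|\xi\|^2\mathbb 1_{\mathcal B}\le2\kappa V/n^2$.

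Let $Z=\pi\Sigma^{-1}\xi$ on $\mathcal A$ and $Z=0$ otherwise. Then $\|Z-\pi\xi\|\le\|\xi\|$ always, and $\|Z-\pi\xi\|\le2\delta\|\xi\|$ outside $\mathcal B$. Hence

$$\mathbb E\|Z-\pi\xi\|^2\le5\kappa\delta^2\,V/n .$$

The MSE equals $\mathbb E\|Z\|^2/\Pr(\mathcal A)$, and $\Pr(\mathcal A)\ge1-2n^{-2}$. By the triangle inequality in $L^2$, it is within a factor $1\pm\varepsilon/10$ of $V/n$ once $n/\ln n\ge C\kappa K/\varepsilon^2$, for an absolute constant $C$.

It remains to bound $\kappa K$. Both constants can only shrink on passing to a subspace containing $\mathcal V_1^0$, so take $\mathcal V=\mathcal V_k$. For kernel sampling with $k=1$, we have $\kappa=1$ and $K\le dH_{d-1}/2$.

For leverage sampling, $\|\pi z\|^2=d-1$. By permutation symmetry, $\|z\|^2=(d-1)\tau_s$, where $\tau_s$ is the trace of the form $g\mapsto\|g\,\mathbb 1_{|S|=s}\|^2$ on $\mathcal V_k^0$. We may assume $d\ge2k$, since smaller $d$ is absorbed in $C_k$.

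The permuted copies of $h=\prod_{i=1}^k(u_{\{2i-1\}}-u_{\{2i\}})$ span an irreducible representation of dimension $\binom dk-\binom d{k-1}$, the Specht module of shape $(d-k,k)$ (Sagan, 2001). By Schur's lemma, the form is a scalar on this subspace. Since $|h|\le|u_{\{1\}}-u_{\{2\}}|$, that scalar is

$$\frac{\|h\,\mathbb 1_{|S|=s}\|^2}{\|h\|^2}\le\frac{2/(d-1)}{2^k\,\mathrm B(k,k)}=O_k(1/d).$$

The orthogonal complement has dimension $O_k(d^{k-1})$, and each unit vector contributes at most one to the trace. So $\tau_s=O_k(d^{k-1})$, $K=O_k(d^k)$ and $\kappa K=O_k(d^{2k-1})$. Condition (2) therefore suffices for both sampling distributions.

These bounds are uniform in $f$, so they survive averaging over a random game. The ratio statement follows from $2\|r_{\rm odd}\|_q^2/\|r\|_q^2=1-\gamma\le2$. ∎

### B.3 Residual Adjustment

Under leverage sampling, fit $\hat f$ on $n_1=\lceil\varepsilon n/100\rceil$ draws, using the same acceptance test. Put $g=f-\hat f$. Use the remaining $n_2=n-n_1$ draws to estimate $\phi(g)$ without bias, by averaging

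$$\frac{\omega_S}{q_S}\,g(S)\Big(\mathbf 1_S-\frac sd\mathbf 1\Big).$$

Add this estimate to $\phi(\hat f)$. Given $\hat f$, the MSE is $\big[(d-1)\|g\|^2-\|\phi(g)\|_2^2\big]/n_2$.

Here $\|g\|^2=\|r\|^2+\|\Sigma^{-1}\xi\|^2$ and $\|\phi(g)\|_2\le\|\Sigma^{-1}\xi\|$. If $n_1\ge12K\ln(4N)$, then $\Pr(\mathcal A)\ge\frac12$, and so $\mathbb E\big[\|\Sigma^{-1}\xi\|^2\mid\mathcal A\big]\le8K\|r\|^2/n_1$. Therefore

$$\frac V{n_2}\le\mathrm{MSE}\le\Big(1+\frac{8K}{n_1}\Big)\frac V{n_2}.$$

The paired version applies the same steps to $f_{\rm odd}$ with $n=m/2$. Since $K=O_k(d^k)$, the conclusion of Lemma 2.3 holds for $m\ge C_kd^k\varepsilon^{-2}\ln d$. ∎
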